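# Multi-agent policy evaluation via primal-dual time-averaging on balanced digraphs: a short proof of the convergence rates

Claude

*Autonomous unpublished manuscript*

Policy evaluation is the step of reinforcement learning that estimates the return of a fixed policy. When the value function is linear in the features and the data are spread over a network, it can be cast as a quadratic saddle-point problem with consensus constraints [1].

Chen et al. [2] solve this problem on time-varying digraphs by gradient descent-ascent with Laplacian averaging and running time averages. Their main result, Theorem 2 of [2], is an explicit two-sided $O(T^{-(1-\Delta)})$ bound on the saddle-point evaluation error for the learning rate $\varepsilon/T^\Delta$. Their Theorem 3 treats the learning rate $\varepsilon/\sqrt t$.

Their analysis is motivated by that of Mateos-Núñez and Cortés [3], which builds on [4] and is the simplest earlier route we know to bounds of this form. It derives a one-step inequality for the squared distance to a comparison point, sums it, and applies Jensen's inequality in each variable. It then combines the resulting bounds at the saddle point and at the time averages. This works for general convex-concave functions, but the quadratic objective of policy evaluation allows a shorter argument.

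This note makes two contributions, both for weight-balanced, jointly connected digraphs. First, we obtain both rates from one exact identity, the trapezoid rule for quadratics. The gradient at the time average equals the time average of the gradients, whose network mean telescopes. No distance recursion, Jensen step or comparison point is needed, and the constants are no larger than those of [2].

Second, we settle two points in the statements. The suprema in the bounds must cover the saddle point. We prove that they do, and are finite, when taken over all horizons. Also, the printed bound for $\varepsilon/\sqrt t$ holds for $\varepsilon\ge1/\sqrt2$, but one of its terms must be corrected for small $\varepsilon$. Counterexamples show that both qualifications are needed.

Summing a linear recursion to study its average is the device of Polyak and Juditsky [5]. The network estimate and the idea of its proof are due to Nedić et al. [6, 7]. Boundedness is shown by a small-gain argument in the spirit of [8]. All of these steps are proved in Appendix A.

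***Problem description.*** Agent $i\in\{1,\dots,N\}$ holds $\theta_i,\omega_i\in\mathbb R^d$ and fixed data $\hat A_i,\hat b_i,\hat C_i$. Write $\boldsymbol\theta=\mathrm{col}(\theta_i)$, $\boldsymbol\omega=\mathrm{col}(\omega_i)$ and $z=(\boldsymbol\theta,\boldsymbol\omega)$. The primal-dual form of the regularized projected Bellman error is

$$
\min_{\boldsymbol\theta}\max_{\boldsymbol\omega}\ J(z)=\frac1N\sum_{i=1}^N\Big[\omega_i^\top(\hat A_i\theta_i-\hat b_i)-\frac12\omega_i^\top\hat C_i\omega_i+\frac\rho2\|\theta_i\|^2\Big], \tag{1}
$$

subject to $\theta_1=\dots=\theta_N$ and $\omega_1=\dots=\omega_N$.

Let $M=\frac1N\mathbf 1\mathbf 1^\top$ and $Q=I-M$. An $N\times N$ matrix acts on $\boldsymbol\theta$ and $\boldsymbol\omega$ through its Kronecker product with $I_d$, and on $z$ blockwise. Norms are Euclidean or spectral. The letter $x$ stands for either $\boldsymbol\theta$ or $\boldsymbol\omega$, and $\sum_x$ is the sum over these two choices.

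**Assumption 1.** We have $\rho>0$, each $\hat C_i$ is symmetric positive semidefinite, and $\sum_i\hat C_i$ is positive definite.

On the consensus subspace $J$ is then strongly convex-concave. Hence (1) has a unique saddle point $z^*$, which is the only solution of

$$
Qz^*=0,\qquad M\nabla J(z^*)=0. \tag{2}
$$

**Assumption 2.** The communication digraphs are weight-balanced and their positive weights are bounded away from zero. For some $B\ge1$, their union over each block $kB\le t<(k+1)B$, $k\ge1$, is strongly connected. The consensus stepsize satisfies $0<\sigma<1/d_{\max}$, where $d_{\max}$ bounds the weighted in-degrees.

Let $L_t$ be the Laplacian at time $t$. Then $W_t=I-\sigma L_t$ is doubly stochastic, and its diagonal entries and nonzero entries are at least some $\delta>0$. By Lemma A1, there are $\nu>0$ and $0<r<1$ such that

$$
\big|[W_t\cdots W_s]_{ij}-1/N\big|\le\nu r^{t-s}\qquad(t\ge s\ge1). \tag{3}
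$$

Fix any such pair and put

$$
\kappa=2+\frac{N\nu}{1-r}.
$$

The text of [2] does not spell out the network hypotheses or define $\nu$ and $r$, and its supplement was not available to us. Assumption 2 is the setting of [3], and (3) is the usual meaning of such constants. We read the condition $\sigma<d_{\max}$ printed in [2] as $\sigma<1/d_{\max}$.

***Distributed policy evaluation algorithm.*** From an arbitrary $z_1$, the algorithm of [2] computes

$$
\boldsymbol\theta_{t+1}=W_t\boldsymbol\theta_t-\eta_tg_{\boldsymbol\theta_t},\qquad
\boldsymbol\omega_{t+1}=W_t\boldsymbol\omega_t+\eta_tg_{\boldsymbol\omega_t},\qquad
z^{\mathrm a}_{t+1}=\frac1t\sum_{s=1}^tz_s, \tag{4}
$$

where $g_{x_t}=\nabla_xJ(z_t)$. The averages are updated online.

***Main results.*** Assumptions 1 and 2 are in force throughout. Call the numbers $\theta_0,\omega_0,g_{\theta_0},g_{\omega_0}$ *admissible at time $t$* if

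$$
\|x\|\le x_0\quad\text{and}\quad\|\nabla_xJ(z)\|\le g_{x_0}
$$

for both choices of $x$, at each of the points $z=z_1,\dots,z_t,z^*$. The first theorem gives consensus and convergence, and shows that the condition at $z^*$ is automatic for bounds that are uniform in time.

**Theorem 1.** Run (4) up to time $T$, with $\eta_t=\varepsilon/T^\Delta$ or $\eta_t=\varepsilon/\sqrt t$, where $\varepsilon>0$ and $0.5<\Delta<1$. As $T\to\infty$,

$$
Qz_T\to0\quad\text{and}\quad z^{\mathrm a}_{T+1}\to z^*.
$$

The suprema of $\|x_s\|$ and $\|g_{x_s}\|$, taken over all $s\le T$ and all $T$, are finite and admissible at every time.

Next come the error bounds for the two learning rates.

**Theorem 2.** Let $\eta_t=\varepsilon/T^\Delta$ with $0.5<\Delta<1$ and $0<\varepsilon<T^\Delta$. For any constants admissible at time $T$,

$$
|J(z^{\mathrm a}_{T+1})-J(z^*)|\le\frac1{2\varepsilon T^{1-\Delta}}\sum_x\Big(4x_0^2+2\kappa x_0g_{x_0}+2\kappa g_{x_0}^2\varepsilon^2T^{1-2\Delta}\Big). \tag{5}
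$$

In particular,

$$
-\frac{\alpha_{\boldsymbol\omega}+\beta_{\boldsymbol\theta}}{2\varepsilon T^{1-\Delta}}\le J(z^{\mathrm a}_{T+1})-J(z^*)\le\frac{\alpha_{\boldsymbol\theta}+\beta_{\boldsymbol\omega}}{2\varepsilon T^{1-\Delta}}, \tag{6}
$$

where

$$
\begin{aligned}
\alpha_x&=4x_0^2+2N\kappa x_0g_{x_0}+(1+2N\kappa)g_{x_0}^2\varepsilon^2T^{1-2\Delta},\\
\beta_x&=4x_0^2+4N\kappa x_0g_{x_0}+(1+4N\kappa)g_{x_0}^2\varepsilon^2T^{1-2\Delta}.
\end{aligned}
$$

Since $N\kappa=2N+N^2\nu/(1-r)$, inequality (6) is exactly the bound in Theorem 2 of [2]. The network terms in (5) are smaller by a factor of at least $N$.

**Theorem 3.** Let $\eta_t=\varepsilon/\sqrt t$ with $\varepsilon>0$. For any constants admissible at time $t$,

$$
|J(z^{\mathrm a}_{t+1})-J(z^*)|\le\sum_x\Big[\frac{\kappa x_0g_{x_0}}t+\frac1{\sqrt t}\Big(\frac{2x_0^2}\varepsilon+2\kappa\varepsilon g_{x_0}^2\Big)\Big]. \tag{7}
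$$

In Theorem 3 of [2], the coefficients of $1/t$ and $1/\sqrt t$ belonging to $x$ are

$$
\frac{2x_0^2}\varepsilon+jN\kappa x_0g_{x_0}\quad\text{and}\quad4x_0^2\varepsilon+(1+2jN\kappa)\varepsilon g_{x_0}^2, \tag{8}
$$

with $j=1$ for $\alpha'$ and $j=2$ for $\beta'$. Thus (7) implies that bound as printed when $\varepsilon\ge1/\sqrt2$. It implies it for every $\varepsilon>0$ once $4x_0^2\varepsilon$ is replaced by $4x_0^2/\varepsilon$.

With the uniform constants of Theorem 1, the two rates are $O(T^{-(1-\Delta)})$ and $O(t^{-1/2})$, and no boundedness hypothesis is needed.

***Examples: case 1, the constants must cover the saddle point.*** If the suprema run only over $s\le T$, as they are written in [2], then (6) can fail. Take $d=T=1$, so that $z^{\mathrm a}_2=z_1$.

First let $\hat A_i=\hat b_i=\hat C_i=\rho=1$ and $z_1=0$. The saddle point has $(\theta_i,\omega_i)=(\frac12,-\frac12)$, so the error is $-\frac14$. The suprema are $\theta_0=\omega_0=g_{\theta_0}=0$ and $g_{\omega_0}^2=1/N$. The lower bound in (6) is therefore $-(1+2N\kappa)\varepsilon/(2N)$, which is violated for small $\varepsilon$.

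Covering $z^*$ but not its gradient is also insufficient. Let $N=2$, $\hat A_i=\hat C_i=\rho=\lambda$ and $\hat b_1=-\hat b_2=2\lambda$, so that $z^*=0$. Start at $(\theta_1,\omega_1)=-(\theta_2,\omega_2)=(1,-1)$, where $\nabla J=0$. The error is $\lambda$ and the upper bound in (6) is $8/\varepsilon$, which is violated for large $\lambda$.

***Examples: case 2, the term $4x_0^2\varepsilon$ must be corrected.*** Let $N=4$, $d=1$, $\hat A_i=\hat b_i=0$ and $\hat C_i=\rho=1$, so that $z^*=0$. Start every agent at $(1,0)$, and take $\eta_s=\varepsilon/\sqrt s$ with $\varepsilon=1/m$ and $t=m^2$.

The dual variables stay at zero, and each primal variable is multiplied by $1-\eta_s/4$ at step $s$. Since $\sum_{s\le t}\eta_s\le2$, the primal variables stay in $[\frac12,1]$ up to time $t$, so the error is at least $\frac18$. The constants $\theta_0=2$, $g_{\theta_0}=\frac12$, $\omega_0=g_{\omega_0}=0$ are admissible at all times. Yet the bound with coefficients (8) is $O(1/m)$.

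## Appendix A

The error bounds of Theorems 2 and 3 follow from Lemmas A2 and A3. Lemma A1 only supplies a pair $(\nu,r)$, and Theorem 1 is not used in proving these bounds.

### A.1 The network

**Lemma A1** ([6, 7]). Let $q=1-\delta/(4N^2)$. Then (3) holds with $\nu=q^{-2}$ and $r=q^{1/B}$.

*Proof.* Let $y\in\mathbb R^N$, let $W$ be one of the $W_t$, and let $I_i$ be the smallest interval containing $\{y_j:W_{ij}>0\}$. Double stochasticity gives

$$
\|y\|^2-\|Wy\|^2=\sum_{i,j}W_{ij}\big(y_j-(Wy)_i\big)^2\ge\frac\delta2\sum_i|I_i|^2,
$$

where we keep only the two endpoints of $I_i$ in row $i$.

Follow a vector $u\perp\mathbf 1$ through one block, with the agents labelled so that $u_1\le\dots\le u_N$. Fix $k<N$. Until an edge first joins $\{1,\dots,k\}$ to its complement, values in the first set stay at most $u_k$ and values in the second stay at least $u_{k+1}$. Such an edge occurs within the block. At that step the interval of its receiver contains $[u_k,u_{k+1}]$, because $W_{ii}>0$.

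These gaps have disjoint interiors, so the squared length of an interval is at least the sum of the squared gaps it contains. Over the block, the squared norm therefore drops by at least

$$
\frac\delta2\sum_{k<N}(u_{k+1}-u_k)^2\ge\frac\delta{2N}(u_N-u_1)^2\ge\frac\delta{2N^2}\|u\|^2.
$$

The last step uses $u_1\le0\le u_N$. Hence each block contracts $\mathbf 1^\perp$ by the factor $q$, and every $W_t$ maps $\mathbf 1^\perp$ to itself without increasing norms. The times $s,\dots,t$ contain at least $(t-s)/B-2$ complete blocks, so $\|W_t\cdots W_s-M\|\le q^{(t-s)/B-2}$. ∎

Put $p_0=1$ and $p_m=N\nu r^{m-1}$ for $m\ge1$, so that $\sum_mp_m=\kappa-1$. If $\Phi$ is a product of $m$ consecutive matrices $W_t$, then $\|Q\Phi\|=\|\Phi-M\|\le p_m$ by (3). Unrolling (4) now gives

$$
\|Qx_s\|\le p_{s-1}\|x_1\|+\sum_{k<s}p_{s-1-k}\,\eta_k\|g_{x_k}\|. \tag{A1}
$$

The same holds with $z$ and $\nabla J(z_k)$ in place of $x$ and $g_{x_k}$.

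### A.2 The time averages

In this subsection the learning rates are positive and nonincreasing. We write $\bar z=z^{\mathrm a}_{t+1}$, with blocks $\bar x$, and $S=\sum_{s\le t}\eta_s$. Since $\nabla J$ is affine,

$$
\nabla_xJ(\bar z)=\frac1t\sum_{s\le t}g_{x_s}. \tag{A2}
$$

**Lemma A2.** If $\|x_s\|\le x_0$ and $\|g_{x_s}\|\le g_{x_0}$ for $s\le t$, then

$$
t\|M\nabla_xJ(\bar z)\|\le\frac{2x_0}{\eta_t}+g_{x_0},\qquad t\|Q\bar x\|\le(\kappa-1)(x_0+g_{x_0}S).
$$

*Proof.* As $MW_s=M$, the update gives $Mg_{x_s}=\pm M(x_s-x_{s+1})/\eta_s$, with a sign that depends only on the choice of $x$. With $1/\eta_0:=0$, summation by parts gives

$$
\sum_{s<t}\frac{x_s-x_{s+1}}{\eta_s}=\sum_{s\le t}\Big(\frac1{\eta_s}-\frac1{\eta_{s-1}}\Big)(x_s-x_t).
$$

The weights are nonnegative and add up to $1/\eta_t$, so this sum has norm at most $2x_0/\eta_t$. Adding the term $s=t$ of (A2) proves the first bound. Summing (A1) over $s\le t$ proves the second. ∎

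**Lemma A3.** For constants admissible at time $t$,

$$
t\,|J(\bar z)-J(z^*)|\le\sum_x\Big(\frac{2x_0^2}{\eta_t}+\kappa x_0g_{x_0}+\kappa g_{x_0}^2S\Big). \tag{A3}
$$

*Proof.* The trapezoid rule is exact for the quadratic $J$. Splitting it by $I=M+Q$ and using (2), we get

$$
\begin{aligned}
J(\bar z)-J(z^*)&=\tfrac12\big\langle\nabla J(\bar z)+\nabla J(z^*),\,\bar z-z^*\big\rangle\\
&=\tfrac12\big\langle M\nabla J(\bar z),\,\bar z-z^*\big\rangle+\tfrac12\big\langle\nabla J(\bar z)+\nabla J(z^*),\,Q\bar z\big\rangle.
\end{aligned}
$$

By admissibility and (A2), $\|\bar x-x^*\|\le2x_0$ and $\|\nabla_xJ(\bar z)+\nabla_xJ(z^*)\|\le2g_{x_0}$. Hence

$$
|J(\bar z)-J(z^*)|\le\sum_x\big(x_0\|M\nabla_xJ(\bar z)\|+g_{x_0}\|Q\bar x\|\big).
$$

Inserting Lemma A2 gives (A3). ∎

### A.3 Proofs of the theorems

**Proof of Theorem 1.** We first show boundedness. Write the update as $z_{s+1}=W_sz_s-\eta_s(Hz_s+h)$, where $Hz+h=(\nabla_{\boldsymbol\theta}J,-\nabla_{\boldsymbol\omega}J)$. The terms in $\hat A_i$ cancel in $\langle Hv,v\rangle$. By Assumption 1, there is thus $\mu>0$ with $\langle Hv,v\rangle\ge2\mu\|v\|^2$ whenever $v=Mv$. For such $v$ and $0<\eta\le2\mu/\|H\|^2$, we have $\mu\eta\le\frac12$, and expanding the square gives

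$$
\|v-\eta MHv\|\le(1-\mu\eta)\|v\|.
$$

Suppose $\eta_1\le2\mu/\|H\|^2$, and let $R=\max_{s\le T}\|z_s\|$ and $D=\max_{s\le T}\|Qz_s\|$. For $s<T$,

$$
\|Mz_{s+1}\|\le(1-\mu\eta_s)\|Mz_s\|+\eta_s(\|H\|D+\|h\|).
$$

Induction on this inequality, and (A1), give respectively

$$
\max_{s\le T}\|Mz_s\|\le\|z_1\|+\frac{\|H\|D+\|h\|}\mu,\qquad D\le\kappa\big(\|z_1\|+\eta_1(\|H\|R+\|h\|)\big).
$$

So $R\le c(1+\|z_1\|+\eta_1R)$, where $c$ depends only on $H,h,\mu,\kappa$. If also $\eta_1\le1/(2c)$, then $R\le2c(1+\|z_1\|)$.

For the constant learning rate, this covers all but finitely many $T$. For $\varepsilon/\sqrt t$, start the argument at the first time when $\eta_t$ is this small. In both cases the iterates, and hence the gradients, are bounded uniformly in $T$.

Now (A1) gives $Qz_T\to0$, since $(p_m)$ is summable and the learning rates are uniformly bounded, with $\eta_{T-1-m}\to0$ for each fixed $m$. Moreover $T\eta_T\to\infty$ and $\frac1T\sum_{s\le T}\eta_s\to0$. Lemma A2 therefore shows that every limit point of the bounded sequence $z^{\mathrm a}_{T+1}$ solves (2). Thus $z^{\mathrm a}_{T+1}\to z^*$.

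Finally, by the triangle inequality and (A2), the uniform bounds on $\|x\|$ and $\|\nabla_xJ\|$ hold at every $z^{\mathrm a}_{T+1}$. By continuity they hold at $z^*$. ∎

**Proof of Theorem 2.** Put $\eta=\varepsilon/T^\Delta$. Multiplying (A3) by $2\eta$, with $t=T$ and $S=\eta T$, gives

$$
2\eta T\,|J(z^{\mathrm a}_{T+1})-J(z^*)|\le\sum_x\big(4x_0^2+2\kappa\eta x_0g_{x_0}+2\kappa g_{x_0}^2\eta^2T\big).
$$

Here $\eta<1$, $\eta T=\varepsilon T^{1-\Delta}$ and $\eta^2T=\varepsilon^2T^{1-2\Delta}$, which proves (5). The summand in (5) is at most $\alpha_x$, and $\alpha_x\le\beta_x$. This proves (6). ∎

**Proof of Theorem 3.** Substitute $1/\eta_t=\sqrt t/\varepsilon$ and $S\le2\varepsilon\sqrt t$ in (A3), and divide by $t$. ∎
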